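# Error bounds and the sharp stopping threshold for a self-adaptive method with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-adaptive step-size $\rho_n f(x_n)/\|\nabla f(x_n)\|^2$ solves consistent split feasibility problems without the operator norm. We study it for the problem $x\in C$, $F(x)=b$, when $b$ carries an error of size $\delta$. Here $F$ is linear, or nonlinear under a local condition of Hanke, Neubauer and Scherzer, with a close starting point and small $\delta$. We project the accumulated gradient steps onto $C$, take $\rho_n\le\rho<4$ with $\sum\rho_n=\infty$, and stop once the residual is at most $\mu\delta$.

If $\mu>2/\sqrt{4-\rho}$, the squared error is at most a constant multiple of an explicit modulus of the solution. This gives the optimal order under Hölder source conditions with exponent up to $1/2$, in particular for the minimal error and steepest descent methods. For unconstrained linear equations it gives the optimal order for every exponent. The threshold for $\mu$ cannot be lowered. As a special case, the minimum norm solution of a general split feasibility problem is recovered from a perturbed target set.

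**MSC:** 47J25; 47J06; 65J15; 65J20

**Keywords:** split feasibility problem; self-adaptive method; minimal error method; discrepancy principle; minimum-norm

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a convex set $C$ whose image under a linear operator $A$ lies in a convex set $Q$. Byrne's CQ algorithm [2] solves it with step-sizes that depend on $\|A\|$. López *et al.* [3] and Yao, Postolache and Liou [4] removed this dependence by a self-adaptive step-size of Polyak's type [5]. The theorem of [4] gives strong convergence, in particular to the minimum norm solution. It assumes consistency and gives no error bound.

In image reconstruction and similar applications, $Q$ comes from measurements. The measured problem may have no solution, or only solutions far from the true one. The self-adaptive step-size is sensitive to this, because its denominator can approach zero while its numerator does not. One therefore needs to know when to stop, and how accurate the result is.

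For unconstrained equations, the self-adaptive method with $\rho_n=2$ is the *minimal error method* of regularization theory, where these questions have a long history. Hanke, Neubauer and Scherzer [6] proved optimal rates for the nonlinear Landweber iteration. They used a constant step-size and a Hölder source condition with a small source element. Scherzer [7] proved that the minimal error and steepest descent methods converge when stopped at a residual $\mu\delta$, for suitable $\mu>2$. The rates of Neubauer and Scherzer [8] for these two methods concern exact data and the source exponent $1/2$. See [9] for this theory and [10] for linear equations.

Convex constraints and penalties were treated in [11–13]. The closest rate results are due to Jin. They cover linear problems with a constant step-size under variational source conditions [14], and nonlinear problems with variable step-sizes under the benchmark source condition, which corresponds to the exponent $1/2$ [15]. In optimization, He *et al.* [16] found tight rates for Polyak's step-size when the optimal value is known. Orabona and D'Orazio [17] showed that convergence can fail when this value is underestimated.

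In this paper we prove one error bound that covers noisy data, convex constraints, nonlinear operators satisfying the local condition of [6], and uncapped self-adaptive steps. It is stated through a modulus that every solution has, and it needs no smallness of a source element. To our knowledge, it gives the first optimal rates for the nonlinear minimal error and steepest descent methods with noisy data over the whole range $0<\nu\le1/2$ of Hölder exponents. A converse shows that the modulus determines the power rates below the benchmark rate.

We also find the stopping threshold. For the minimal error method it is $\sqrt2$, whereas the classical monotonicity argument requires $\mu>2$. Below the threshold the method may never stop. Above it we replace monotonicity of the error by a different Lyapunov function.

## 2 Framework and preliminary results

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The SFP is to find a point of
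$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1}$$
With $f(x)=\frac12\|Ax-P_QAx\|^2$ and a contraction $\psi$, the method of [4] is the following.

**Algorithm 2.1** For $\alpha_n\in(0,1)$ and $\rho_n\in(0,2)$, put
$$x_{n+1}=P_C\Big[\alpha_n\psi(x_n)+(1-\alpha_n)\Big(x_n-\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n)\Big)\Big].$$

Without the term $\alpha_n\psi(x_n)$, iterations of this type may fail to converge in norm [18]. Another known remedy, which we follow, is to accumulate the gradient steps before projecting [11–13]. The starting point then serves as the anchor.

We first take $Q$ to be a single measured point $b$, and allow a nonlinear operator $F$. General sets $Q$ are reduced to this case at the end of Section 3. The unknown $z$ and the noise level $\delta>0$ satisfy
$$z\in C,\qquad \|F(z)-b\|\le\delta.\tag{2}$$

Let $B(z,R)$ be the closed ball of radius $R>0$ about $z$. We assume that $F$ is continuously differentiable near $C\cap B(z,R)$, and write $A=F'(z)$. As in [6], we assume that there are bounded operators $S_x$ on $H_2$ with
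$$F'(x)=S_xA,\qquad\|S_x-I\|\le\kappa\|x-z\|,\qquad x\in C\cap B(z,R).\tag{3}$$
For such $x$, integration along the segment from $z$ to $x$ gives
$$\|F(x)-F(z)-A(x-z)\|\le\tfrac12\kappa\|x-z\|\,\|A(x-z)\|.\tag{4}$$
For a bounded linear $F$ we take $\kappa=0$ and $R=\infty$, and read $\kappa R$ as $0$.

Fix a starting point $u\in H_1$ and put $J(x)=\frac12\|x-u\|^2$. We call $z$ a *$u$-minimum norm solution* if it minimizes $J$ among the $x\in C\cap B(z,R)$ with $F(x)=F(z)$. Our bounds use the modulus
$$\varphi(\delta)=\sup\{J(z)-J(x):x\in C,\ \|A(x-z)\|\le\delta\}.\tag{5}$$
It is finite, nonnegative and nondecreasing. If a variational source condition $J(z)-J(x)\le\phi(\|A(x-z)\|)$ holds on $C$ with $\phi$ nondecreasing, then $\varphi\le\phi$.

For $v\in H_1$ put
$$e(v)=P_Cv-z,\qquad D(v)=\tfrac12\|z-v\|^2-\tfrac12\|P_Cv-v\|^2.$$
If $C=H_1$, then $D(v)=\frac12\|v-z\|^2$. We recall that the projection onto a closed convex set $W$ is nonexpansive and satisfies
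$$\|y-P_Wv\|^2\le\|y-v\|^2-\|P_Wv-v\|^2,\qquad y\in W.\tag{6}$$

The first two lemmas are standard in substance. The duality in Lemma 2.2(i) is the known link between approximate and variational source conditions [19, 20].

**Lemma 2.1** *For $v,v'\in H_1$ and $0<\epsilon\le1$:*

(i) $\frac12\|e(v)\|^2\le D(v)$;

(ii) $D(v')\le D(v)+\langle e(v),v'-v\rangle+\frac12\|v'-v\|^2$;

(iii) $\langle e(v),v-v'\rangle\ge D(v)+\frac{1-\epsilon}2\|e(v)\|^2-\epsilon^{-1}D(v')$.

*Proof* Part (i) is (6) with $y=z$. Expanding the squares and using (6) again,
$$D(v')-D(v)-\langle e(v),v'-v\rangle=\tfrac12\|P_Cv-v'\|^2-\tfrac12\|P_Cv'-v'\|^2\ge\tfrac12\|e(v)-e(v')\|^2.\tag{7}$$
Hence $D$ is convex with the nonexpansive gradient $e$, which gives (ii). For (iii), insert
$$\|e(v)-e(v')\|^2\ge(1-\epsilon)\|e(v)\|^2-(\epsilon^{-1}-1)\|e(v')\|^2$$
into (7) and apply (i) to $v'$. ∎

**Lemma 2.2**

(i) $\varphi(\delta)=\min_{p\in H_2}\{D(u+A^*p)+\delta\|p\|\}$.

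(ii) *If $z$ is a $u$-minimum norm solution, then $\varphi(\delta)\to0$ as $\delta\to0$.*

(iii) *If $z=P_C(u+(A^*A)^\nu\omega)$ with $0<\nu\le\frac12$, then $\varphi(\delta)\le2(\|\omega\|\delta^{2\nu})^{2/(2\nu+1)}$.*

*Proof* (i) We have
$$D(u+A^*p)=\sup_{x\in C}\{J(z)-J(x)+\langle p,A(x-z)\rangle\},$$
so the minimization problem is the Fenchel dual of (5). The indicator function of the ball of radius $\delta$ is continuous at $A(z-z)=0$. By the Fenchel–Rockafellar theorem [21], the two values agree and the dual value is attained.

(ii) By (4), $z$ is a local minimizer of $J$ on the convex set $\{x\in C:Ax=Az\}$, and therefore a global one. Suppose that $x_k\in C$, $Ax_k\to Az$ and $J(x_k)\le J(z)-c$ for some $c>0$. Then $\{x_k\}$ is bounded, and any weak cluster point contradicts this minimality.

(iii) Let $x$ be admissible in (5), and put $t=\|x-z\|$ and $c=\|\omega\|\delta^{2\nu}$. The characterization of $P_C$ and the interpolation inequality give
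$$J(z)-J(x)=\langle u-z,x-z\rangle-\tfrac12t^2\le\|\omega\|\,\|(A^*A)^\nu(x-z)\|-\tfrac12t^2\le ct^{1-2\nu}-\tfrac12t^2.$$
The right side is positive only if $t^{1+2\nu}\le2c$, and then it is at most $2c^{2/(2\nu+1)}$. ∎

The next lemma splits the noise at a suitable scale into three parts. The first is cheap to fit, the second is small, and the third is almost annihilated by $A^*$.

**Lemma 2.3** *For $0<\epsilon<1$ there is a constant $K_\epsilon$, depending only on $\epsilon$, with the following property. If $\|\xi\|\le\delta$ and $\sigma>0$, then there are $t\in[\sigma/\epsilon,K_\epsilon\sigma]$ and a decomposition $\xi=\xi_++\xi_0+\xi_-$ such that*
$$|\langle s,\xi_+\rangle|\le\epsilon t\|A^*s\|\ \ (s\in H_2),\qquad\|\xi_0\|\le\epsilon\delta,\qquad\|\xi_-\|\le\delta,\qquad t\|A^*\xi_-\|\le\epsilon\delta^2.$$

*Proof* Let $W_t$ be the closure of $\{Ax:\|x\|\le t\}$, and let $d(t)=\operatorname{dist}(\xi,W_t)\le\delta$. Put $t_j=\sigma\epsilon^{-2j-1}$ for $0\le j<\lceil\epsilon^{-2}\rceil$. The nonnegative numbers $d(\epsilon t_j)^2-d(t_j/\epsilon)^2$ telescope to a sum of at most $\delta^2$. So one of them is at most $\epsilon^2\delta^2$. Let $t$ be the corresponding $t_j$, and set
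$$\xi_+=P_{W_{\epsilon t}}\xi,\qquad\xi'=P_{W_{t/\epsilon}}\xi,\qquad\xi_0=\xi'-\xi_+,\qquad\xi_-=\xi-\xi'.$$
The first estimate holds because $\xi_+\in W_{\epsilon t}$, and the second follows from (6). Since $0\in W_{t/\epsilon}$, both $\xi'$ and $\xi_-$ have norm at most $\delta$. Finally,
$$\frac t\epsilon\|A^*\xi_-\|=\sup_{y\in W_{t/\epsilon}}\langle\xi_-,y\rangle=\langle\xi_-,\xi'\rangle\le\delta^2.\qquad∎$$

## 3 Main results

From now on $f(x)=\frac12\|F(x)-b\|^2$, so that $\nabla f(x)=F'(x)^*(F(x)-b)$.

**Algorithm 3.1** Put $u_0=u$. Given $u_n$, compute $x_n=P_Cu_n$ and $r_n=F(x_n)-b$. If $\|r_n\|\le\mu\delta$, put $N=n$ and stop. Otherwise choose $\rho_n\in(0,\rho]$ and set
$$\tau_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad u_{n+1}=u_n-\tau_n\nabla f(x_n).\tag{8}$$
If the algorithm never stops, put $N=\infty$.

For $C=H_1$ and linear $F$, this is the recursion of Algorithm 2.1 with $\alpha_n=0$. The numbers $\rho_n$ may depend on the iterates. Thus $\rho=2$ covers three classical choices:

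- the minimal error step, $\rho_n=2$;
- the steepest descent step $\tau_n=\|\nabla f(x_n)\|^2/\|F'(x_n)\nabla f(x_n)\|^2$, by the Cauchy–Schwarz inequality;
- a constant Landweber step $\tau\le1/\sup\|F'\|^2$.

**Theorem 3.1** *Let $0<\rho<4$ and $\mu>2/\sqrt{4-\rho}$. There is a constant $K$, depending only on $\rho$ and $\mu$, with the following property. Assume (2), (3) and the following conditions, which are void for linear $F$:*

(a) *$2D(u)\le R^2$ (for instance, $\|u-z\|\le R$) and $\kappa R\le(4-\rho)/200$;*

(b) $K\varphi(\delta)\le R^2$.

*Then the iterates of Algorithm 3.1 stay in $B(z,R)$, $\nabla f(x_n)\ne0$ for $n<N$, and*
$$\sum_{n<N}\tau_n\le K\frac{\varphi(\delta)}{\delta^2}.\tag{9}$$
*If $\sum\rho_n=\infty$ or $\inf\tau_n>0$, then $N$ is finite. Whenever $N$ is finite,*
$$\tfrac12\|x_N-z\|^2\le D(u_N)\le K\varphi(\delta).\tag{10}$$

*Proof* Put $\gamma=1-\rho/4$. Then $\mu^{-2}<\gamma<1$ and $\kappa R\le\gamma/50$. Write $\varphi=\varphi(\delta)$ and
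$$\xi=b-F(z),\qquad e_n=x_n-z,\qquad w_n=Ae_n,\qquad g_n=\nabla f(x_n),\qquad D_n=D(u_n).$$
When $\|e_n\|\le R$, put $s_n=S_{x_n}^*r_n$. By (3) and (4),
$$g_n=A^*s_n,\qquad\|s_n-r_n\|\le\kappa\|e_n\|\|r_n\|,\qquad\|r_n-(w_n-\xi)\|\le\tfrac12\kappa\|e_n\|\|w_n\|.\tag{11}$$
As in [14, 15], we follow a dual sequence in $H_2$:
$$u_n=u+A^*\lambda_n,\qquad\lambda_0=0,\qquad\lambda_{n+1}=\lambda_n-\tau_ns_n.$$
The step-size rule and Lemma 2.1(ii) give
$$\tau_n\|g_n\|^2\le2(1-\gamma)\|r_n\|^2,\qquad D_{n+1}\le D_n-\tau_n\langle s_n,w_n\rangle+(1-\gamma)\tau_n\|r_n\|^2.\tag{12}$$

*Step 1. One iteration with a small relative error.* Suppose that $\|e_n\|\le R$, $w_n\neq0$ and
$$\epsilon_n:=3\kappa\|e_n\|+\|\xi\|/\|w_n\|\le\gamma/12.$$
Then (11) gives
$$\|r_n-w_n\|\le\epsilon_n\|w_n\|,\qquad\|s_n-w_n\|\le\epsilon_n\|w_n\|.\tag{13}$$
Hence $\|g_n\|\|e_n\|\ge\langle s_n,w_n\rangle\ge(1-\epsilon_n)\|w_n\|^2$, and in particular $g_n\ne0$. If $n<N$, then (12) yields
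$$D_n-D_{n+1}\ge\big[1-\epsilon_n-(1-\gamma)(1+\epsilon_n)^2\big]\tau_n\|w_n\|^2\ge\tfrac\gamma2\tau_n\|w_n\|^2\tag{14}$$
and
$$\tau_n\|s_n\|^2\le2(1-\gamma)\frac{(1+\epsilon_n)^4}{(1-\epsilon_n)^2}\|e_n\|^2\le\frac{2(1-\gamma)}{1-6\epsilon_n}\|e_n\|^2\le(2-\gamma)\|e_n\|^2.\tag{15}$$

*Step 2. The algorithm does not stop before $D_n$ is of order $\varphi$.* Let $p$ attain the minimum in Lemma 2.2(i). If $\varphi=0$, then $p=0$, $x_0=z$ and $N=0$, and there is nothing more to prove. So let $\varphi>0$, and put
$$M=\max\{200/\gamma^2,\,8\mu\},\qquad\ell_n=\lambda_n-p.$$
We claim that if $D_k>M\varphi$ for all $k\le n$, then $n<N$, $g_n\ne0$, $D_{n+1}\le D_n$, and
$$\|\ell_{n+1}\|^2+\frac\gamma2\sum_{k\le n}\tau_kD_k\le4\|p\|^2.\tag{16}$$

We argue by induction. For $k\le n$ we may assume that $\|e_k\|^2\le2D_k\le2D_0\le R^2$ and $\|\ell_k\|\le2\|p\|\le2\varphi/\delta$. Lemma 2.1(iii) with $v=u_k$, $v'=u+A^*p$ and $\epsilon=1$ gives
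$$\tfrac12D_k\le\langle w_k,\ell_k\rangle\le\|w_k\|\|\ell_k\|\le2\varphi\|w_k\|/\delta.\tag{17}$$
Therefore $\|w_k\|>M\delta/4\ge2\mu\delta$ and
$$\epsilon_k\le3\kappa\sqrt{2D_k}+\frac{4\varphi}{D_k}\le\frac{3\gamma}{50}+\frac{\gamma}{50}<\frac\gamma{12}.\tag{18}$$
Thus Step 1 applies. By (13), $\|r_k\|>\mu\delta$, so the algorithm does not stop at $k$.

Next use Lemma 2.1(iii) with $\epsilon=\gamma/2$, followed by Lemma 2.1(i):
$$2\langle w_k,\ell_k\rangle\ge(2-\gamma)\|e_k\|^2+\gamma D_k-\frac{4\varphi}\gamma\ge(2-\gamma)\|e_k\|^2+\frac\gamma2D_k.$$
Expanding $\|\ell_k-\tau_ks_k\|^2$ and using (13) and (15), we obtain
$$\|\ell_{k+1}\|^2+\frac\gamma2\tau_kD_k\le\|\ell_k\|^2+2\epsilon_k\tau_k\|w_k\|\|\ell_k\|.$$
By (14) and (17), the right side is at most $(1+\beta_k)\|\ell_k\|^2$, where
$$\beta_k=\frac{8\epsilon_k}\gamma\cdot\frac{D_k-D_{k+1}}{D_k}.$$
The $D_k$ decrease, so (18) allows a comparison with an integral:
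$$\sum_{k\le n}\beta_k\le\frac8\gamma\int_0^{D_0}\Big(3\kappa\sqrt{2/t}+\frac{4\varphi}{\max\{t,M\varphi\}^2}\Big)dt\le\frac8\gamma\Big(6\kappa R+\frac8M\Big)\le1.28<\log4.$$
Since $\|\ell_0\|=\|p\|$, this proves (16) and the claim. Under the same hypothesis, (16) gives
$$\sum_{k\le n}\tau_k\le\frac{8\|p\|^2}{\gamma M\varphi}\le\frac\varphi{\delta^2}.\tag{19}$$

*Step 3. A small error stays small until the algorithm stops.* We show that there is $K_1=K_1(\rho,\mu)$ with the following property. If $m\le N$ is finite, $D_m\le\sigma^2$ and $0<K_1\sigma^2\le R^2$, then the remaining iterations are well defined and
$$D_n\le K_1\sigma^2\quad(m\le n\le N),\qquad\delta^2\sum_{m\le n<N}\tau_n\le K_1\sigma^2.\tag{20}$$

Since $\mu^{-2}<\gamma$, we can fix $\gamma_1$ with
$$\mu^{-2}<\sqrt\gamma/\mu<\gamma_1<\gamma.\tag{21}$$
Let $\epsilon\in(0,\frac12)$ be sufficiently small in terms of $\rho$ and $\mu$. The constants in the terms $O(\epsilon)$ below are absolute. Take $t$ and the decomposition of $\xi$ from Lemma 2.3, and put $K_1=(K_\epsilon/\epsilon)^2$. Then $\sigma\le\epsilon t$ and $t\le\epsilon R$.

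In this step let $\ell_n=\lambda_n-\lambda_m$, and define
$$a_n=\tau_n\|r_n\|^2,\qquad L_n=\max\{\delta\|\ell_n\|,\,t^2/4\},\qquad\Psi_n=D_n-\langle\xi,\ell_n\rangle+L_n.$$
Clearly $\Psi_n\ge D_n$ and $\Psi_m\le t^2/2$. We prove that if $m\le n<N$ and $\Psi_n\le t^2/2$, then $g_n\neq0$ and
$$\Psi_{n+1}\le\Psi_n-\epsilon a_n.\tag{22}$$
By induction this gives $\|e_n\|\le t$ throughout, and it gives (20) because $\delta^2\tau_n\le a_n$.

For such an $n$ we have $\|e_n\|\le t$, $\kappa\|e_n\|\le\epsilon$ and $\|r_n\|>\mu\delta>\delta$. Put $q_n=w_n-\xi$. From (11) we get $\|w_n\|\le4\|r_n\|$, and then
$$\|q_n-r_n\|\le2\epsilon\|r_n\|,\qquad\|s_n-r_n\|\le\epsilon\|r_n\|.\tag{23}$$

We first bound the length of the step. By Lemma 2.3,
$$\langle q_n,\xi_-\rangle=\langle e_n,A^*\xi_-\rangle-\langle\xi,\xi_-\rangle\ge-(1+\epsilon)\delta^2.$$
Consequently,
$$\begin{aligned}\|g_n\|(\|e_n\|+\epsilon t)&\ge\langle s_n,w_n-\xi_+\rangle=\langle s_n,q_n+\xi_0+\xi_-\rangle\\&\ge(1-\mu^{-2}-O(\epsilon))\|r_n\|^2\ge(1-\gamma)\|r_n\|^2.\end{aligned}$$
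So $g_n\ne0$, and the first inequality in (12) gives
$$(1-\gamma)a_n\le2(\|e_n\|+\epsilon t)^2\le2\|e_n\|^2+6\epsilon t^2.$$
Lemma 2.1(i) and (iii), with $v=u_n$ and $v'=u_m$, now show that
$$2\langle w_n,\ell_n\rangle\ge(2-\epsilon)\|e_n\|^2-2\sigma^2/\epsilon\ge(1-\gamma)a_n-9\epsilon t^2.$$

We use this to bound the growth of $L_n$. Expanding the square and using (23),
$$\|\ell_n-\tau_nq_n\|^2\le\|\ell_n\|^2+\tau_n\big[2\delta\|\ell_n\|+9\epsilon t^2+(\gamma+O(\epsilon))a_n\big].$$
Multiply by $\delta^2$, and use $\delta^2\tau_n\le a_n/\mu^2$, $t^2\le4L_n$ and (21):
$$\delta^2\|\ell_n-\tau_nq_n\|^2\le L_n^2+\frac{2+36\epsilon}{\mu^2}L_na_n+\frac{\gamma+O(\epsilon)}{\mu^2}a_n^2\le(L_n+\gamma_1a_n)^2.$$
Since $\delta\tau_n\|s_n-q_n\|\le3\epsilon a_n$, it follows that
$$L_{n+1}\le L_n+(\gamma_1+3\epsilon)a_n.$$
On the other hand, (12) and (23) give
$$\big(D_{n+1}-\langle\xi,\ell_{n+1}\rangle\big)-\big(D_n-\langle\xi,\ell_n\rangle\big)\le-\tau_n\langle s_n,q_n\rangle+(1-\gamma)a_n\le-(\gamma-O(\epsilon))a_n.$$
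Adding the last two inequalities proves (22), because $\gamma_1<\gamma$.

*Step 4. Conclusion.* Put $K=K_1M+1$. If $D_n>M\varphi$ for all $n$, then $N=\infty$ by Step 2, and (9) follows from (19). Otherwise let $m$ be the first index with $D_m\le M\varphi$. By Step 2, $m\le N$. By (b), Step 3 applies with $\sigma^2=M\varphi$. Then (19) and (20) give (9) and (10).

Finally, $\|g_n\|\le2\|A\|\|r_n\|$, so $\tau_n\ge\rho_n/(8\|A\|^2)$. The assertion about finite termination therefore follows from (9). ∎

Lemma 2.2 turns (9) and (10) into convergence and rates.

**Corollary 3.1** *Let $\rho,\mu$ be as in Theorem 3.1. Assume (2), (3) and (a), and let $\sum\rho_n=\infty$ or $\inf\tau_n>0$. If $z$ is a $u$-minimum norm solution, then $x_N\to z$ as $\delta\to0$, uniformly in $b$. If $z=P_C(u+(A^*A)^\nu\omega)$ with $0<\nu\le\frac12$, then for all sufficiently small $\delta$,*
$$\|x_N-z\|\le2\sqrt K\,\|\omega\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}},\qquad\sum_{n<N}\tau_n\le2K\Big(\frac{\|\omega\|}\delta\Big)^{\frac2{2\nu+1}}.$$

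No method has a better order of error on these classes, even for unconstrained linear ill-posed equations [22, Section 3.2]. The next theorem shows that the bound on $\mu$ cannot be lowered.

**Theorem 3.2** *Let $0<\rho<4$ and $0<\mu<2/\sqrt{4-\rho}$. There are an injective linear operator $F=A$, between spaces of dimension at most three, and a point $u$ with the following property. Take $C=H_1$, $z=0$ and $\rho_n=\rho$. Then for arbitrarily small $\delta$ there is $b$ with $\|b\|=\delta$ for which Algorithm 3.1 never stops.*

*Proof* We distinguish two cases.

Case 1. Let $\theta=\rho/2\ne1$. Take $Ax=(x,0)$ on $\mathbb R$, $u=1$ and $b=(0,\delta)$. The numbers $y_n=|x_n|/\delta$ satisfy
$$y_{n+1}=G(y_n),\qquad G(y)=|(1-\theta)y-\theta/y|.$$
Put $y_*=\sqrt{\theta/(2-\theta)}$. If the orbit stays in $[y_*,\infty)$, then
$$\|r_n\|^2\ge(1+y_*^2)\delta^2=\frac{4\delta^2}{4-\rho}>\mu^2\delta^2.$$
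It remains to find such orbits with $y_0=1/\delta$ arbitrarily large.

We have $G(y_*)=y_*$, $G(y)<y$ for $y>y_*$, and $G(y)\to\infty$ as $y\to\infty$. If $G\ge y_*$ on $[y_*,\infty)$, every $y_0\ge y_*$ works. Otherwise the intermediate value theorem gives points $y_*=y^{(0)}<y^{(1)}<\cdots$ with $G(y^{(k+1)})=y^{(k)}$. They tend to infinity, since $G$ has no fixed point above $y_*$. Each of them can serve as $y_0$.

Case 2. Let $\rho=2$, so that $\mu^2<2$. Choose $0<\epsilon\le1/20$ with $1+\exp(-18\epsilon)>\mu^2$. Take
$$A(x',x'')=(x',\sqrt\epsilon\,x'',0),\qquad u=(1,\epsilon^{-1/2}),\qquad b=(0,0,-\delta),\qquad\delta^2\le2\epsilon.$$
Then $r_n=(c_n,d_n,\delta)$, where $c_0=d_0=1$ and $d_{n+1}=(1-\epsilon\tau_n)d_n$. Put
$$y_n=\frac{|c_n|}{\sqrt{d_n^2+\delta^2}},\qquad\vartheta_n=\arctan(d_n/\delta).$$
As long as $y_n\ge\frac12$, we have $\tau_n\le1+y_n^{-2}\le5$. So the $\vartheta_n$ decrease in $(0,\pi/2)$, and
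$$\vartheta_n-\vartheta_{n+1}\le\tfrac12\log(d_n/d_{n+1})\le5\epsilon.$$
For $\rho_n=2$, consecutive residuals are orthogonal. This means that $y_ny_{n+1}=\cos(\vartheta_n-\vartheta_{n+1})$. Since $-\log\cos x\le x^2$ on $[0,\frac12]$, induction gives
$$|\log y_n|\le|\log y_0|+\sum_{k<n}(\vartheta_k-\vartheta_{k+1})^2\le\frac{\delta^2}2+\frac{5\pi\epsilon}2\le9\epsilon.$$
This keeps $y_n\ge\frac12$ for all $n$. Hence $\|r_n\|^2\ge(1+y_n^2)\delta^2>\mu^2\delta^2$ for all $n$. ∎

The modulus $\varphi$ also limits what the method can achieve. For linear spectral methods, converse results of this kind are given in [23].

**Theorem 3.3** *Let $\rho,\mu$ be as in Theorem 3.1, assume (3) and (a), and let $z$ be a $u$-minimum norm solution. Fix a sequence $\{\rho_n\}\subset(0,\rho]$ with $\sum\rho_n=\infty$, and let $0<\alpha<1$. Then, as $\delta\to0$,*
$$\sup_{\|b-F(z)\|\le\delta}D(u_N)=O(\delta^\alpha)\quad\Longleftrightarrow\quad\varphi(\delta)=O(\delta^\alpha).$$

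*Proof* The implication from right to left is (10). For the other, take $b=F(z)$. The iterates then do not depend on $\delta$; only the stopping index $N(\delta)$ does. Since $\xi=0$, Step 1 applies inductively to every iteration.

For $N(2\delta)\le n<N(\delta)$, (13) gives $\|w_n\|\ge\delta/2$ and $\|s_n\|\le4\|w_n\|^2/\delta$. By (14),
$$\|\lambda_{N(\delta)}-\lambda_{N(2\delta)}\|\le\frac8{\gamma\delta}D_{N(2\delta)}=O(\delta^{\alpha-1}).$$
Summing along $\delta_j=2^{-j}\delta_0$, with $\delta_0$ small, gives $\|\lambda_{N(\delta_j)}\|=O(\delta_j^{\alpha-1})$. Lemma 2.2(i) now yields
$$\varphi(\delta_j)\le D_{N(\delta_j)}+\delta_j\|\lambda_{N(\delta_j)}\|=O(\delta_j^\alpha).$$
Monotonicity of $\varphi$ completes the proof. ∎

**Remark 3.1** Theorems 3.1 and 3.3 also hold for convex penalties on Banach spaces, the setting of [12, 15]. Let $H_1$ be a Banach space and keep $H_2$ Hilbert. Let $\mathcal R$ be proper, lower semicontinuous and strongly convex with modulus $1$. Put $C=\operatorname{dom}\mathcal R$, take $u\in H_1^*$, replace $P_C$ by $\nabla\mathcal R^*$, and set
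$$J=\mathcal R-\langle u,\cdot\rangle,\qquad D(v)=\mathcal R^*(v)-\langle v,z\rangle+\mathcal R(z).$$
Strong convexity gives Lemma 2.1(i) and the inequality in (7). Moreover, $\nabla\mathcal R^*:H_1^*\to H_1$ is nonexpansive [21, Corollary 3.5.11], which gives Lemma 2.1(ii). Lemmas 2.2(i) and 2.3 and the two proofs then apply unchanged. In Theorem 3.3, replace the minimum norm assumption by $\varphi(\delta)\to0$.

The bound (10) gives no rate better than $\sqrt\delta$, apart from the trivial case $x_0=z$. For unconstrained linear equations this restriction disappears. We obtain an oracle inequality of the type studied in [24].

**Theorem 3.4** *Let $\rho,\mu$ be as in Theorem 3.1, let $F=A$ be linear and $C=H_1$, and assume (2). If $N$ is finite, then*
$$\|x_N-z\|\le K'\inf_{t>0}\big\{\|\exp(-tA^*A)(u-z)\|+\delta\sqrt t\big\},$$
*where $K'$ depends only on $\rho$ and $\mu$. In particular, $z-u=(A^*A)^\nu\omega$ implies $\|x_N-z\|=O(\delta^{2\nu/(2\nu+1)})$ for every $\nu>0$.*

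*Proof* Put
$$T_n=\sum_{k<n}\tau_k,\qquad\pi_n(s)=\prod_{k<n}(1-\tau_ks),\qquad\beta(t)=\|\exp(-\gamma tA^*A)e_0\|+\delta\sqrt t.$$
Let $E_t$ be the spectral projection of $A^*A$ for $[0,1/t]$. With $\chi_n(s)=(1-\pi_n(s))/s$, we have
$$e_n=\pi_n(A^*A)e_0+\chi_n(A^*A)A^*\xi.$$
If $t\ge T_n$, then $0\le\pi_n\le1$ and $0\le\chi_n\le t$ on $[0,1/t]$. Hence
$$\|E_te_n\|\le\|E_te_0\|+\delta\sqrt t\le3\beta(t)\qquad(t\ge T_n).\tag{24}$$

On the rest of the spectrum $\pi_n$ may be large, so we use the step-size rule. Let $\zeta$ be the spectral measure of $AA^*$ associated with $r_0$. The first inequality in (12) reads
$$\tau_k\int s\pi_k^2\,d\zeta\le2(1-\gamma)\int\pi_k^2\,d\zeta.$$
By Chebyshev's inequality for oppositely monotone functions, this remains true when both integrands are multiplied by a nonincreasing function $h\ge0$. Using also $\exp(-x)\ge1-x$, we get
$$\int h\,\frac{\pi_{k+1}^2-\exp(-2\gamma\tau_ks)\pi_k^2}s\,d\zeta\le\tau_k\int h\,\pi_k^2\big(\tau_ks-2(1-\gamma)\big)d\zeta\le0.$$
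Here quotients are extended continuously to $s=0$. Choose $h(s)=\exp(-2\gamma(T_n-T_{k+1})s)$ and sum over $k<n$. With $T=T_n>0$, the sum telescopes to
$$\int\frac{\pi_n^2-\exp(-2\gamma Ts)}s\,d\zeta\le0.$$
On $[0,1/T]$ this integrand is at least $-2T$. Therefore
$$\int_{s>1/T}\frac{\pi_n^2}s\,d\zeta\le16\int\exp(-2\gamma Ts)\min\{T,1/s\}\,d\zeta\le16\beta(T)^2,$$
where the last inequality uses $r_0=Ae_0-\xi$. Since $Ae_n=r_n+\xi$, this gives $\|(I-E_T)e_n\|\le4\beta(T)+\delta\sqrt T$. Together with (24),
$$\|e_n\|\le6\beta(T_n).\tag{25}$$

For $n<N$ we have $\|g_n\|\|e_n\|\ge(1-1/\mu)\|r_n\|^2$ and $\|Ae_n\|\le2\|r_n\|$. So (12) gives
$$\tau_n\|Ae_n\|^2\le c\|e_n\|^2,\qquad c=8(1-1/\mu)^{-2}.$$
Fix $t>0$, and let $m\le N$ be the last index with $T_m\le(2c+1)t$.

If $T_m\ge t$, then (25) gives $\|e_m\|\le6\sqrt{2c+1}\,\beta(t)$. If $T_m<t$, then (24) gives
$$\|e_m\|^2\le9\beta(t)^2+t\|Ae_m\|^2.$$
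For $m=N$ the last term is at most $(\mu+1)^2\beta(t)^2$. For $m<N$ we have $\tau_m>2ct$, so it is at most $\frac12\|e_m\|^2$.

In every case $\|e_m\|$ is bounded by a constant multiple of $\beta(t)$. By (20), the same holds for $\|e_N\|$. Rescaling $t$ proves the first assertion. The second follows from $\sup_{s\ge0}s^\nu\exp(-ts)\le(\nu/t)^\nu$. ∎

We finally return to the general SFP (1). Suppose that only a closed convex set $\widetilde Q$ within Hausdorff distance $\delta$ of $Q$ is known. The problem with $\widetilde Q$ need not be consistent.

**Algorithm 3.2** Put $u_0=0$ and $v_0=0$. Compute $x_n=P_Cu_n$ and $r_n=Ax_n-P_{\widetilde Q}v_n$. If $\|r_n\|\le\mu\delta$, put $N=n$ and stop. Otherwise set
$$\tau_n=\frac{\rho_n\|r_n\|^2}{2(\|A^*r_n\|^2+\delta^{-1}\|r_n\|^2)},\qquad u_{n+1}=u_n-\tau_nA^*r_n,\qquad v_{n+1}=v_n+\delta^{-1}\tau_nr_n.$$

**Theorem 3.5** *Let $\rho,\mu,K$ be as in Theorem 3.1, and let $\rho_n\in(0,\rho]$ with $\sum\rho_n=\infty$. Suppose that $\Gamma\neq\emptyset$, let $z$ be its element of minimum norm, and put*
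$$\Phi(s)=\sup\{\tfrac12\|z\|^2-\tfrac12\|x\|^2:x\in C,\ \operatorname{dist}(Ax,Q)\le s\}.$$
*Then Algorithm 3.2 stops, and*
$$\|x_N-z\|^2\le K\big(2\Phi(3\delta)+\delta(\|Az\|+\delta)^2\big).$$
*The right side tends to $0$ with $\delta$. It is $O(\delta)$ if there is a Lagrange multiplier, that is, a vector $p$ with $z=P_C(A^*p)$ and $\langle p,y-Az\rangle\ge0$ for all $y\in Q$.*

*Proof* Give $H_1\times H_2$ the squared norm $\|x\|^2+\delta\|y\|^2$. Then Algorithm 3.2 is Algorithm 3.1 for the set $C\times\widetilde Q$, the operator $(x,y)\mapsto Ax-y$, the datum $b=0$ and the starting point $0$.

The point $(z,P_{\widetilde Q}Az)$ satisfies (2). Every pair $(x,y)$ admissible in its modulus (5) has $\|Ax-y\|\le2\delta$, and hence $\operatorname{dist}(Ax,Q)\le3\delta$. This modulus is therefore at most $\Phi(3\delta)+\frac\delta2(\|Az\|+\delta)^2$, and Theorem 3.1 gives the estimate.

The weak compactness argument of Lemma 2.2(ii) shows that $\Phi(s)\to0$ as $s\to0$. If a multiplier exists, then every $x$ admissible for $\Phi(s)$ satisfies
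$$\tfrac12\|z\|^2-\tfrac12\|x\|^2\le-\langle z,x-z\rangle\le-\langle p,Ax-Az\rangle\le\|p\|s.\qquad∎$$

No method can guarantee a better order than $\sqrt\delta$ over problems with bounded multipliers. To see this, let $A=I$ and $C=\mathbb R^2$, and let $Q^\pm$ be the segment from $(\pm\sqrt\delta,1)$ to $(\mp\sqrt\delta,1+2\delta)$. Both segments lie within Hausdorff distance $\delta$ of the same horizontal segment. Their minimum norm points $(\pm\sqrt\delta,1)$ are $2\sqrt\delta$ apart.

## 4 Concluding remarks

Under the hypotheses of Theorem 3.1, the self-adaptive step-size needs no upper cap when the data are noisy. Stopping at the residual $\mu\delta$, with $\mu>2/\sqrt{4-\rho}$, gives the optimal order of accuracy under the source conditions of Corollary 3.1 and Theorem 3.4. The method uses neither the operator norm nor the smoothness of the solution. For the range $\rho_n\in(0,2)$ of [4], every $\mu>\sqrt2$ is admissible.

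Several questions are not settled here. We have not treated the borderline value of $\mu$, and the constant $K$ produced by the proof is large. Rates better than $\sqrt\delta$ are proved only for unconstrained linear equations. Our results concern the accumulated iteration (8); they do not cover the anchored Algorithm 2.1 with noisy data.
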